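# A Short Proof of the Quantitative Multidimensional Central Limit Theorems for Dirichlet-Ferguson Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torrisi (2023) bounded the $d_3$, the $d_2$ and the convex distances between a vector of centered means of the Dirichlet-Ferguson measure and a Gaussian vector, the last two for a non-singular Gaussian law. We give a short, self-contained proof of the three bounds, with the same or smaller constants. Everything is derived from one elementary integration by parts formula for the Dirichlet distribution. The bound on the convex distance follows from a stronger bound on the total variation distance, valid for kernels with finite fourth moments and a non-singular Gaussian law. Its proof needs no smoothing inequality and no property of convex sets. For linear transformations of Dirichlet vectors, under the rate assumptions of Torrisi (2023), this doubles the exponent in the rate of convergence for the convex distance.

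*Mathematics Subject Classification.* 60F05; 60G57; 60H07.

*Key words and phrases.* Dirichlet distribution; Dirichlet-Ferguson measure; Stein kernel; total variation distance.

## 1. Introduction

Let $\mathbb X$ be a Polish space, $\sigma$ a Borel measure on $\mathbb X$ with total mass $\beta\in(0,\infty)$, and $\eta$ the Dirichlet-Ferguson measure with parameter $\sigma$. Since Ferguson (1973), $\eta$ has been the basic prior for exchangeable observations in nonparametric Bayesian statistics. The posterior is of the same type, so a result about the random means
$$I(\eta,h):=\int_{\mathbb X}h\,\mathrm d\eta$$
applies both before and after sampling. Exact formulas for their laws are known, see Regazzini et al. (2002) and the survey by Lijoi and Prünster (2009). They are hard to use, which motivates Gaussian approximation when $\beta$ is large.

Throughout, $\mathbf h=(h_1,\dots,h_d)$ is a vector of $\sigma$-integrable kernels with
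$$\int_{\mathbb X}\mathbf h\,\mathrm d\sigma=0,\tag{1.1}$$
and $\mathbf I:=(I(\eta,h_1),\dots,I(\eta,h_d))$. We denote by $\mathbf N$ a centered Gaussian vector with covariance matrix $\Sigma$. When $\Sigma$ is positive definite we put $\lambda:=\|\Sigma^{-1}\|_{op}=\|\Sigma^{-1/2}\|_{op}^2$.

For $d=1$, a bound on the Wasserstein distance between $\mathbf I$ and $\mathbf N$ is due to Flint and Torrisi (2023). The multidimensional result is the following. The distances are recalled in Section 3.2 and the quantities $\gamma_i$ at the beginning of Section 4. Briefly, $\gamma_1$ is the error in the covariance, $\gamma_2$ involves moments of $\mathbf h$ up to order three, and $\gamma_7$ moments up to order four.

**Theorem 1.1** (Torrisi (2023), Theorems 4.1, 4.2 and 4.4). *Assume (1.1). Then
$$d_3(\mathbf I,\mathbf N)\le\tfrac12(\gamma_1+\gamma_2).\tag{1.2}$$
If $\Sigma$ is positive definite, then
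$$d_2(\mathbf I,\mathbf N)\le\sqrt{\frac{2\lambda}{\pi}}\,\gamma_1+\frac{\sqrt{2\pi\lambda}}4\,\gamma_2,\tag{1.3}$$
$$d_c(\mathbf I,\mathbf N)\le(K_d\lambda+L_d\sqrt\lambda)\max\{\gamma_1,\sqrt{\gamma_7}\},\tag{1.4}$$
where
$$K_d:=\frac{16\sqrt{80}}{3\cdot2^{1/4}}d^{3/2}+64d^{17/12}+8d^6,\qquad L_d:=\frac{80d}{\sqrt2}.$$
Moreover, $\gamma_2$ may be replaced by $\gamma_3$ or $\gamma_4$, and $\gamma_7$ by $\gamma_8$.*

The original proof starts from a Mecke-type formula (Ferguson (1973), Last (2020)). That formula involves a difference operator, so the chain rule holds only up to a remainder. The bound (1.2) is then obtained by interpolation and (1.3) by Stein's equation. The hardest part is (1.4). It imports three results from Schulte and Yukich (2019): a smoothing lemma for convex sets, a mean square estimate for the Hessian of a smoothed Stein solution, and a bound on its third derivatives. These lead to an inequality with $d_c$ on both sides, which is closed by tuning the smoothing parameter.

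The purpose of this paper is to prove Theorem 1.1, and the limit theorems that accompany it, without these tools. By approximation, $\mathbf I$ is a linear function of a Dirichlet vector. We integrate by parts with an ordinary derivative on the simplex, for which the chain rule is exact. This shows that
$$T:=\frac1\beta\int_{\mathbb X}(\mathbf h-\mathbf I)(\mathbf h-\mathbf I)^\top\mathrm d\eta$$
is a Stein kernel of $\mathbf I$. Applying the formula a second time gives (1.2) and (1.3) together. Inserting a truncated inverse of $T$ into the formula removes the Hessian from Stein's equation. Only the gradient of the Stein solution is left, and this is bounded whenever the test function is. For positive definite $\Sigma$ and $\mathbf h\in L^4(\sigma)$ we obtain in this way
$$d_c(\mathbf I,\mathbf N)\le d_{TV}(\mathbf I,\mathbf N)\le\sqrt d\,\big(4\lambda\gamma_1+180\lambda^{3/2}\gamma_7\big),\tag{1.5}$$
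which implies (1.4). Note that $\gamma_7$ appears in (1.5) without a square root. Apart from calculus, the only outside fact we use is the representation of the Dirichlet law by gamma variables.

The ingredients have a history. Our integration by parts formula is an infinitesimal form of the Mecke-type formula. It also underlies the Wright-Fisher characterization of the Dirichlet law used by Gan et al. (2017), and our derivative is the finite-dimensional case of the gradient of Last and Picker (2026). Producing a Stein kernel by integration by parts is the method of Nourdin and Peccati (2009) and Nourdin et al. (2010). Inverting a Malliavin matrix under a cutoff is a standard route to total variation estimates, see Bally and Caramellino (2014) and Bally et al. (2020). Rosa (2026) combines Stein's method with a smooth cutoff to bound the bounded Lipschitz distance for scalar posterior functionals, Dirichlet histogram priors included. Ouimet (2021) treats the total variation distance for a whole Dirichlet vector with large parameters, by expanding its density. The contribution here is the combination of these ideas that yields (1.2)–(1.5).

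Section 2 fixes the notation for $\eta$ and Section 3 collects the lemmas. The main results are proved in Section 4 and applied to Dirichlet vectors in Section 5. The Appendix contains the proofs of three routine lemmas.

## 2. The Dirichlet-Ferguson measure

Write $[k]:=\{1,\dots,k\}$. Let $\alpha_1,\dots,\alpha_k>0$ have sum $\beta$, let $Z_1,\dots,Z_k$ be independent gamma variables with these shape parameters and unit scale, and put $Z_0:=Z_1+\dots+Z_k$. The law of
$$Y:=(Z_1,\dots,Z_k)/Z_0\tag{2.1}$$
is the Dirichlet distribution $\mathrm{Dir}[\alpha]$. It is classical that $Y$ is independent of $Z_0$.

The random probability measure $\eta$ is characterized as follows (Ferguson (1973)). For every Borel partition $B_1,\dots,B_k$ of $\mathbb X$ with $\alpha_a:=\sigma(B_a)>0$, the vector $(\eta(B_a))_{a\in[k]}$ has law $\mathrm{Dir}[\alpha]$. In particular $\mathbb E[\eta(\cdot)]=\sigma(\cdot)/\beta$, and Jensen's inequality gives
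$$\mathbb E\Big[\Big\|\int_{\mathbb X}\mathbf h\,\mathrm d\eta\Big\|^p\Big]\le\frac1\beta\int_{\mathbb X}\|\mathbf h\|^p\,\mathrm d\sigma,\qquad p\ge1.\tag{2.2}$$
Here $\|\cdot\|$ is the Euclidean norm. For $\mathbf h\in L^2(\sigma)$ we set
$$C:=\frac1{\beta(\beta+1)}\int_{\mathbb X}\mathbf h\mathbf h^\top\mathrm d\sigma.$$

We call $\mathbf h$ *simple* if it takes a constant value $v_a\in\mathbb R^d$ on each cell $B_a$ of such a partition. In that case we write $Y_a:=\eta(B_a)$, so that
$$\mathbf I=\sum_aY_av_a,\qquad T=\frac1\beta\sum_aY_aw_aw_a^\top,\qquad\text{where }w_a:=v_a-\mathbf I.$$
We shall repeatedly use
$$\sum_a\alpha_av_a=0,\qquad\sum_aY_aw_a=0,\qquad\sum_aY_av_aw_a^\top=\beta T.\tag{2.3}$$
The first relation is (1.1), the second is the definition of $\mathbf I$, and the third follows from the second.

## 3. Preliminaries

### 3.1. An integration by parts formula

Let $e_1,\dots,e_k$ be the vertices of the simplex. For $G\in C^1(\mathbb R^k)$ define
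$$D_aG(y):=\langle\nabla G(y),e_a-y\rangle.$$
The operator $D_a$ obeys the usual product and chain rules, and $\sum_ay_aD_aG(y)=0$ on the simplex. Inside expectations, $G$ and $D_aG$ are evaluated at $Y$.

**Lemma 3.1.** *If $Y$ has law $\mathrm{Dir}[\alpha]$ and $G\in C^1(\mathbb R^k)$, then*
$$\mathbb E[Y_a(\beta G-D_aG)]=\alpha_a\mathbb E[G],\qquad a\in[k].\tag{3.1}$$

*Proof.* For $z\in(0,\infty)^k$ put $y:=z/\sum_bz_b$ and $\Phi(z):=G(y)$. Then $\Phi$ and $z_a\partial_a\Phi(z)=y_aD_aG(y)$ are bounded. Integrating the derivative of $z_a^{\alpha_a}e^{-z_a}\Phi(z)$ over $z_a\in(0,\infty)$, and using (2.1), we get
$$\mathbb E[(Z_a-\alpha_a)G]=\mathbb E[Y_aD_aG].$$
By independence, $\mathbb E[Z_aG]=\mathbb E[Z_0]\,\mathbb E[Y_aG]=\beta\,\mathbb E[Y_aG]$. □

If $\mathbf h$ is simple, then $\mathbf I$, $w_b$ and $T$ are polynomials in $Y$. From $D_aY_b=\mathbf 1\{a=b\}-Y_b$ and (2.3),
$$D_a\mathbf I=w_a,\qquad D_aw_b=-w_a,\qquad D_aT=\beta^{-1}w_aw_a^\top-T.\tag{3.2}$$

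**Lemma 3.2.** *Let $\mathbf h$ be simple and satisfy (1.1), and let $G\in C^1(\mathbb R^k)$. Then*
$$\beta\,\mathbb E[\mathbf I\,G]=\mathbb E\Big[\sum_aY_aw_aD_aG\Big],\tag{3.3}$$
$$\beta(\beta+1)\,\mathbb E[(T-C)G]=\mathbb E\Big[\sum_aY_av_aw_a^\top D_aG\Big].\tag{3.4}$$
*In particular $\mathbb E[\mathbf I]=0$ and $\mathbb E[\mathbf I\mathbf I^\top]=\mathbb E[T]=C$. Moreover,*
$$(\beta+2)\,\mathbb E[Y_a\|w_a\|^2]=\alpha_a(\|v_a\|^2+\operatorname{tr}C).\tag{3.5}$$

*Proof.* Multiply (3.1) by $v_a$ and sum over $a$. The right-hand side vanishes by (2.3). Since $\sum_aY_aD_aG=0$, we may replace $v_a$ by $w_a$ in the term containing $D_aG$. This is (3.3).

Next apply (3.1) to the entries of $w_a^\top G$. By (3.2),
$$(\beta+1)\,\mathbb E[Y_aw_a^\top G]-\mathbb E[Y_aw_a^\top D_aG]=\alpha_a\mathbb E[w_a^\top G].$$
Multiply on the left by $v_a$ and sum. By (2.3) we have $\sum_aY_av_aw_a^\top=\beta T$ and $\sum_a\alpha_av_aw_a^\top=\beta(\beta+1)C$, which gives (3.4).

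The moments follow by taking $G=1$ in (3.3) and (3.4), and the coordinates of $\mathbf I$ for $G$ in (3.3). Finally, (3.5) is (3.1) with $G=\|w_a\|^2$, for which $D_aG=-2G$. □

### 3.2. Distances between laws

Let $\|g^{(m)}\|_\infty$ be the largest supremum norm of a partial derivative of $g$ of order $m$. We write $\langle\cdot,\cdot\rangle_{H.S.}$ and $\|\cdot\|_{H.S.}$ for the Hilbert-Schmidt inner product and norm. Each of our distances has the form $\sup_g|\mathbb E[g(\mathbf I)]-\mathbb E[g(\mathbf N)]|$, where $g$ ranges over:

- for $d_3$, the class $\mathcal H_3$ of $g\in C^3(\mathbb R^d)$ with $\|g^{(2)}\|_\infty\le1$ and $\|g^{(3)}\|_\infty\le1$;
- for $d_2$, the class $\mathcal H_2$ of $g\in C^2(\mathbb R^d)$ with $\|\nabla g\|\le1$ and $\|\operatorname{Hess}g\|_{op}\le1$ everywhere;
- for $d_c$, the indicators of measurable convex sets;
- for $d_{TV}$, the indicators of all measurable sets.

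Thus $d_c\le d_{TV}\le1$, and the Kolmogorov distance is at most $d_c$.

### 3.3. The solution of Stein's equation

Let $\mathcal S$ be the class of $g\in C^\infty(\mathbb R^d)$ whose derivatives of every order $m\ge2$ are bounded. The next lemma goes back to Barbour (1990) and Götze (1991). For the constants, see Chatterjee and Meckes (2008) and Gaunt (2016). A proof is included in the Appendix.

**Lemma 3.3.** *For $g\in\mathcal S$, the function
$$f(x):=\int_0^{\pi/2}\mathbb E[g(x\cos\theta+\mathbf N\sin\theta)-g(\mathbf N)]\tan\theta\,\mathrm d\theta$$
is smooth and satisfies
$$g(x)-\mathbb E[g(\mathbf N)]=\langle x,\nabla f(x)\rangle-\langle\Sigma,\operatorname{Hess}f(x)\rangle_{H.S.}.\tag{3.6}$$
Furthermore:*

*(i) $\|f^{(m)}\|_\infty\le\|g^{(m)}\|_\infty/m$ for $m\ge2$.*

*(ii) If $\Sigma$ is positive definite, then*
$$\sup_x\|\nabla f(x)\|\le\sqrt{\frac{\pi\lambda}2}\,\|g\|_\infty,\qquad\|f^{(2)}\|_\infty\le\sqrt{\frac{2\lambda}\pi}\,\|g^{(1)}\|_\infty,\qquad\|f^{(3)}\|_\infty\le\frac{\sqrt{2\pi\lambda}}4\,\|g^{(2)}\|_\infty.$$

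### 3.4. Two auxiliary lemmas

Both are proved in the Appendix. The first reduces our bounds to simple kernels and smooth test functions.

**Lemma 3.4.** *(i) For $\mathbf h\in L^2(\sigma)$, the distances $d_3$ and $d_2$ are unchanged if the test functions are also required to lie in $\mathcal S$. The distance $d_{TV}$ is the supremum over $g\in\mathcal S$ with $\|g\|_\infty\le1/2$.*

*(ii) Let $2\le p<\infty$ and $g\in\mathcal S$. Simple kernels satisfying (1.1) are dense among the kernels in $L^p(\sigma)$ satisfying (1.1), and $\mathbf h\mapsto\mathbb E[g(\mathbf I)]$ is continuous on $L^p(\sigma)$.*

The second provides a truncated matrix inverse. For a symmetric $d\times d$ matrix $Q$, put
$$r(Q):=\|Q-\mathrm{Id}\|_{H.S.},\qquad\varphi(Q):=(1-r(Q)^2)_+^3,\qquad A(Q):=\varphi(Q)Q^{-1},$$
with $A(Q):=0$ when $r(Q)\ge1$. Thus $QA(Q)=\varphi(Q)\,\mathrm{Id}$ for every $Q$.

**Lemma 3.5.** *The map $A$ is of class $C^1$. At every $Q$, and for every symmetric $B$, its differential $A'$ and the functions above satisfy*
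$$0\le1-\varphi\le2r,\qquad\|\varphi\,\mathrm{Id}-A\|_{op}\le2r,\qquad\|A'[B]\|_{op}\le6\|B\|_{H.S.}.$$

## 4. The Quantitative Multidimensional Central Limit Theorems

Put $m_p(i):=\int_{\mathbb X}|h_i|^p\,\mathrm d\sigma$ and $s_p:=\sum_im_p(i)$. The quantities in Theorem 1.1, numbered as in Torrisi (2023), are
$$\gamma_1:=\sum_{i,j}|\Sigma_{ij}-C_{ij}|,\qquad\gamma_2:=\frac d{\beta(\beta+1)(\beta+2)}\int_{\mathbb X}\Big(\sum_i|h_i|\Big)\big(\|\mathbf h\|^2+\operatorname{tr}C\big)\,\mathrm d\sigma,$$
$$\gamma_3:=\frac{d^3\max_im_3(i)}{\beta(\beta+1)^2},\qquad\gamma_4:=\frac{d^3\sqrt{\max_im_2(i)\,\max_im_4(i)}}{\beta(\beta+1)^2},$$
$$\gamma_7:=\frac{2(s_3+R)}{3\beta(\beta+1)(\beta+2)},\qquad\gamma_8:=\frac{2(\sqrt{s_2s_4}+R)}{3\beta(\beta+1)(\beta+2)},$$
where
$$R:=2\bigg[\frac{\beta+2}{\beta+1}\,s_2\Big(2s_4+\frac6{\beta(\beta+1)}\sum_im_2(i)^2\Big)\bigg]^{1/2}.$$

By Hölder's inequality, both $\int|h_i|h_j^2\,\mathrm d\sigma$ and $m_1(i)m_2(j)/\beta$ are at most $\max_lm_3(l)$. By the Cauchy-Schwarz inequality, $m_3(i)^2\le m_2(i)m_4(i)$ and $s_3^2\le s_2s_4$. Hence
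$$\gamma_2\le\gamma_3\le\gamma_4,\qquad\gamma_7\le\gamma_8,$$
which settles the last sentence of Theorem 1.1. The bounds (1.2) and (1.3) are infinite unless $\mathbf h\in L^3(\sigma)$, and (1.4) is infinite unless $\mathbf h\in L^4(\sigma)$. So these integrability assumptions cost nothing.

For the limit theorems, let $(\sigma_M,\mathbf h_M)_{M\ge1}$ satisfy (1.1), let $\mathbf I_M$ be the corresponding vectors of means, and suppose that, for all $i,j\in[d]$,
$$\beta_M:=\sigma_M(\mathbb X)\to\infty,\qquad\beta_M^{-2}\int_{\mathbb X}h_{i,M}h_{j,M}\,\mathrm d\sigma_M\to\Sigma_{ij}.\tag{4.1}$$
For $p=3$ or $p=4$ we consider the condition
$$\beta_M^{-p}\int_{\mathbb X}|h_{i,M}|^p\,\mathrm d\sigma_M\to0,\qquad i\in[d].\tag{$L_p$}$$
Under (4.1) we have $\gamma_1\to0$ and $s_2=O(\beta_M^2)$. It is then immediate from the definitions that $(L_3)$ gives $\gamma_3\to0$, and that $(L_4)$ gives $\gamma_4\to0$ and $\gamma_8\to0$.

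### 4.1. The $d_3$ and the $d_2$ distances

**Theorem 4.1.** *Let $\mathbf h\in L^3(\sigma)$ satisfy (1.1). Then:*

*(i) $d_3(\mathbf I,\mathbf N)\le\frac12\gamma_1+\frac13\gamma_2$. In particular (1.2) holds.*

*(ii) If $\Sigma$ is positive definite, then (1.3) holds.*

*(iii) Under (4.1) and either $(L_3)$ or $(L_4)$, we have $d_3(\mathbf I_M,\mathbf N)\to0$ and $\mathbf I_M\to\mathbf N$ in law. If $\Sigma$ is positive definite, then also $d_2(\mathbf I_M,\mathbf N)\to0$.*

*Proof.* Since $\gamma_1$ and $\gamma_2$ are continuous on $L^3(\sigma)$, Lemma 3.4 lets us take $\mathbf h$ simple and $g\in\mathcal S$. Let $f$ be as in Lemma 3.3. Applying the $i$-th coordinate of (3.3) to $G=\partial_if(\mathbf I)$ and summing over $i$, we find
$$\mathbb E[\langle\mathbf I,\nabla f(\mathbf I)\rangle]=\mathbb E[\langle T,\operatorname{Hess}f(\mathbf I)\rangle_{H.S.}].$$
Now write $T-\Sigma=(C-\Sigma)+(T-C)$, and apply the $(i,j)$ entry of (3.4) to $G=\partial_{ij}f(\mathbf I)$. With (3.6), this gives the exact formula
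$$\begin{aligned}\mathbb E[g(\mathbf I)]-\mathbb E[g(\mathbf N)]={}&\mathbb E[\langle C-\Sigma,\operatorname{Hess}f(\mathbf I)\rangle_{H.S.}]\\&+\frac1{\beta(\beta+1)}\mathbb E\Big[\sum_aY_a\sum_{i,j,l}v_{a,i}w_{a,j}w_{a,l}\,\partial_{ijl}f(\mathbf I)\Big].\end{aligned}\tag{4.2}$$
The inner sum has modulus at most $d\,\|f^{(3)}\|_\infty\|w_a\|^2\sum_i|v_{a,i}|$. By (3.5), therefore,
$$|\mathbb E[g(\mathbf I)]-\mathbb E[g(\mathbf N)]|\le\gamma_1\|f^{(2)}\|_\infty+\gamma_2\|f^{(3)}\|_\infty.$$
Parts (i) and (ii) follow from Parts (i) and (ii) of Lemma 3.3, respectively.

In Part (iii) the bounds tend to zero, as noted above. Convergence in law follows because non-zero multiples of $\cos\langle t,\cdot\rangle$ and $\sin\langle t,\cdot\rangle$ belong to $\mathcal H_3$. □

### 4.2. The total variation distance

**Theorem 4.2.** *Let $\mathbf h\in L^4(\sigma)$ satisfy (1.1), let $\Sigma$ be positive definite, and put
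$$\delta:=\|\Sigma^{-1/2}C\Sigma^{-1/2}-\mathrm{Id}\|_{H.S.},\qquad\kappa:=\frac1{\beta^2}\Big(\int_{\mathbb X}\|\Sigma^{-1/2}\mathbf h\|^4\,\mathrm d\sigma\Big)^{1/2}.$$
Then*
$$d_{TV}(\mathbf I,\mathbf N)\le\sqrt d\,(4\delta+36\kappa).$$

*Proof.* Replacing $\mathbf h$ by $\Sigma^{-1/2}\mathbf h$, we may suppose $\Sigma=\mathrm{Id}$. Since $\delta$ and $\kappa$ are continuous on $L^4(\sigma)$, Lemma 3.4 lets us take $\mathbf h$ simple and $g\in\mathcal S$ with $\|g\|_\infty\le1/2$. The bound is trivial if $\delta>1$, so we may also suppose
$$\mathbb E[\|\mathbf I\|^2]=\operatorname{tr}C\le d+\sqrt d\,\delta\le2d.$$
Let $f$ be as in Lemma 3.3, and put $F:=\nabla f(\mathbf I)$ and $H:=\operatorname{Hess}f(\mathbf I)$. Then $\|F\|\le\sqrt{\pi/8}<2/3$. Below, $r$, $\varphi$, $A$ and $A'$ are evaluated at $T$.

*Step 1: Removing the Hessian.* By (3.2),
$$D_a(AF)=AHw_a+\beta^{-1}A'[w_aw_a^\top]F-A'[T]F.$$
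Apply the $i$-th coordinate of (3.3) to $G=(AF)_i$ and sum over $i$. The first term contributes $\operatorname{tr}(AHT)=\varphi\operatorname{tr}H$. The third contributes nothing, because $\sum_aY_aw_a=0$. Thus
$$\mathbb E[\langle\mathbf I,AF\rangle]=\mathbb E[\varphi\operatorname{tr}H]+E,\qquad E:=\beta^{-2}\,\mathbb E\Big[\sum_aY_a\langle w_a,A'[w_aw_a^\top]F\rangle\Big].$$
By (3.6), the variable $W:=g(\mathbf I)-\mathbb E[g(\mathbf N)]$ equals $\langle\mathbf I,F\rangle-\operatorname{tr}H$. Writing $W=(1-\varphi)W+\varphi W$, we obtain
$$\mathbb E[W]=\mathbb E[(1-\varphi)W]+\mathbb E[\langle\mathbf I,(\varphi\,\mathrm{Id}-A)F\rangle]+E.$$
Since $|W|\le1$, Lemma 3.5 and the Cauchy-Schwarz inequality give
$$|\mathbb E[W]|\le\Big(2+\tfrac43\sqrt{2d}\Big)\mathbb E[r^2]^{1/2}+4\beta^{-2}\,\mathbb E\Big[\sum_aY_a\|w_a\|^3\Big].\tag{4.3}$$

*Step 2: Two moment bounds.* We have $\mathbb E[\sum_aY_a\|v_a\|^4]=\beta^3\kappa^2$, and $\mathbb E[\|\mathbf I\|^4]\le\beta^3\kappa^2$ by (2.2). Minkowski's inequality for the probability measure $\mathbb E[\sum_aY_a(\cdot)]$ yields
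$$\mathbb E\Big[\sum_aY_a\|w_a\|^4\Big]\le16\beta^3\kappa^2.$$
Also $\mathbb E[\sum_aY_a\|w_a\|^2]=\beta\operatorname{tr}C\le2d\beta$. By the Cauchy-Schwarz inequality,
$$\mathbb E\Big[\sum_aY_a\|w_a\|^3\Big]\le6\sqrt d\,\beta^2\kappa.\tag{4.4}$$
Next apply the $(i,j)$ entry of (3.4) to $G=T_{ij}$ and sum over $i,j$. Using $\mathbb E[T]=C$, (3.2), (2.3) and then Hölder's inequality,
$$\beta(\beta+1)\,\mathbb E[\|T-C\|_{H.S.}^2]=\frac1\beta\mathbb E\Big[\sum_aY_a\langle v_a,w_a\rangle\|w_a\|^2\Big]-\beta\,\mathbb E[\|T\|_{H.S.}^2]\le8\beta^2\kappa^2.$$
Hence $\mathbb E[r^2]^{1/2}\le\delta+3\kappa$. Inserting this and (4.4) into (4.3),
$$|\mathbb E[W]|\le4\sqrt d\,(\delta+3\kappa)+24\sqrt d\,\kappa=\sqrt d\,(4\delta+36\kappa).\qquad\square$$

### 4.3. The convex distance

It only remains to compare constants.

**Theorem 4.3.** *Let $\mathbf h\in L^4(\sigma)$ satisfy (1.1) and let $\Sigma$ be positive definite. Then:*

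*(i) The bound (1.5) holds.*

*(ii) The bound (1.4) holds, even with $d_{TV}$ in place of $d_c$.*

*(iii) Under (4.1) and $(L_4)$, we have $d_c(\mathbf I_M,\mathbf N)\le d_{TV}(\mathbf I_M,\mathbf N)\to0$.*

*Proof. Part (i).* Put $y:=\lambda^{3/2}\gamma_7$. We have $\delta\le\lambda\gamma_1$ and $\kappa\le\lambda\beta^{-2}\sqrt{ds_4}$. We may suppose $\lambda\gamma_1\le1/2$, since otherwise (1.5) is trivial. Then every eigenvalue of $C$ is at least $1/\lambda-\gamma_1\ge1/(2\lambda)$, so
$$s_2=\beta(\beta+1)\operatorname{tr}C\ge\frac{d\beta(\beta+1)}{2\lambda}.$$
Since $R\ge2\sqrt{2s_2s_4}$, it follows that
$$y\ge\frac{\lambda\sqrt{ds_4}}{\sqrt{\beta(\beta+1)}\,(\beta+2)}.\tag{4.5}$$
If $\beta\ge1$, the denominator is at most $5\beta^2$. So $\kappa\le5y$, and Theorem 4.2 gives (1.5). If $\beta<1$, use the Cauchy-Schwarz inequality $ds_4\ge s_2^2/\beta$ in (4.5). It gives $y\ge\sqrt{\beta+1}/(2(\beta+2))\ge1/6$, so (1.5) is trivial.

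*Part (ii).* Let $\rho$ be the right-hand side of (1.4). We may suppose $\rho<1$. Since $K_d\ge112d$ and $L_d\ge56d$, we have
$$\rho\ge112\,d\lambda\gamma_1,\qquad\rho^2\ge4K_dL_d\,y\ge25000\,dy.$$
Therefore the right-hand side of (1.5) is at most $4\rho/112+180\rho^2/25000\le\rho$.

*Part (iii).* This follows from (1.5), since $\gamma_1\to0$ and $\gamma_7\le\gamma_8\to0$. □

The proof of Theorem 1.1 is complete.

## 5. Application to linear transformations of Dirichlet vectors

The next bound does not depend on the number of coordinates of the Dirichlet vector, and the individual parameters need not be large.

**Theorem 5.1.** *Let $Y$ have law $\mathrm{Dir}[\alpha]$ with $\sum_a\alpha_a=\beta$, and let $\ell_1,\dots,\ell_k\in\mathbb R^d$. Let $\mathbf S:=\sum_a\ell_a(Y_a-\mathbb E[Y_a])$ have covariance matrix $C$. If $\Sigma$ is positive definite, then*
$$d_{TV}(\mathbf S,\mathbf N)\le\sqrt d\,\lambda\Big(4\|C-\Sigma\|_{H.S.}+144\,\beta^{-3/2}\max_a\|\ell_a\|^2\Big).$$

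*Proof.* Apply Theorem 4.2 on $\mathbb X=[k]$, with $\sigma(\{a\})=\alpha_a$ and $v_a=\ell_a-\beta^{-1}\sum_b\alpha_b\ell_b$. Here $\|v_a\|\le2\max_b\|\ell_b\|$, so $\kappa\le4\lambda\beta^{-3/2}\max_b\|\ell_b\|^2$. □

**Example 5.2.** For each $M$, let $(Y_{im})$ be a Dirichlet vector with parameters $\alpha_{im}^{(M)}$, arranged in $d$ blocks indexed by $i$. For signs $u_{im}\in\{-1,1\}$ and positive constants $c_{iM}$, set
$$\mathbf S_M:=\Big(c_{iM}\sum_mu_{im}(Y_{im}-\mathbb E[Y_{im}])\Big)_{i\in[d]}.$$
Suppose that $c_M:=c_{1M}\to\infty$ and that
$$\frac{c_{iM}}{c_M},\qquad p_{iM}:=c_{iM}^{-2}\sum_m\alpha_{im}^{(M)},\qquad q_{iM}:=c_{iM}^{-2}\sum_mu_{im}\alpha_{im}^{(M)}$$
converge to $t_i>0$, $p_i$ and $q_i$, respectively, with errors $O(c_M^{-1})$. Suppose also that $b:=\sum_it_i^2p_i>0$. These conditions are implied by the rate assumptions of Theorems 5.3 and 5.5(ii) in Torrisi (2023).

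Then $\beta_M=c_M^2(b+O(c_M^{-1}))$, and
$$C_{ij}=\frac{\mathbf 1\{i=j\}\,c_{iM}^4p_{iM}-\beta_M^{-1}c_{iM}^3c_{jM}^3q_{iM}q_{jM}}{\beta_M(\beta_M+1)}=\Sigma_{ij}+O(c_M^{-1}),$$
where $\Sigma_{ij}:=\mathbf 1\{i=j\}\,t_i^4p_i/b^2-t_i^3t_j^3q_iq_j/b^3$. If this $\Sigma$ is positive definite, Theorem 5.1 gives
$$d_c(\mathbf S_M,\mathbf N)\le d_{TV}(\mathbf S_M,\mathbf N)=O(c_M^{-1}).$$
The rate obtained for $d_c$ in Torrisi (2023) is $O(c_M^{-1/2})$. It was presumed there to be suboptimal, and the above confirms this.

**Remark 5.3.** The order $\beta^{-1/2}$ cannot in general be improved for $d_3$, $d_2$ or $d_{TV}$. Take $d=1$, $\Sigma=1$, $\sigma=\beta\nu$ and $h=\sqrt{\beta+1}\,u$. Here $\nu$ is a fixed probability measure, and $u$ is simple with $\int u\,\mathrm d\nu=0$, $\int u^2\,\mathrm d\nu=1$ and $\int u^3\,\mathrm d\nu\ne0$. Then $\gamma_1=\delta=0$, and our three upper bounds are $O(\beta^{-1/2})$.

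As $\beta\to\infty$, we have $Y_a\to\nu(B_a)$ in probability and $\mathbf I\to\mathbf N$ in law. So (4.2), with $g=\sin$, and (6.1) below give
$$\sqrt\beta\;\mathbb E[\sin\mathbf I]\to\mathbb E[f'''(\mathbf N)]\int u^3\,\mathrm d\nu=-\frac1{3\sqrt e}\int u^3\,\mathrm d\nu\ne0.$$
The sine function is bounded and lies in $\mathcal H_2\cap\mathcal H_3$, which proves the claim.

## 6. Appendix

### 6.1. Proof of Lemma 3.3

Put $x_\theta:=x\cos\theta+\mathbf N\sin\theta$ and $u_\theta(x):=\mathbb E[g(x_\theta)]$. Since $\nabla g$ grows at most linearly, $u_\theta(x)-\mathbb E[g(\mathbf N)]=O(\cos\theta)$ locally uniformly in $x$. So $f$ is well defined. By dominated convergence, for every partial derivative $\partial^J$ of order $m\ge1$,
$$\partial^Jf(x)=\int_0^{\pi/2}\cos^{m-1}\theta\,\sin\theta\;\mathbb E[\partial^Jg(x_\theta)]\,\mathrm d\theta.\tag{6.1}$$
This proves (i).

Gaussian integration by parts, which is valid for singular $\Sigma$ too, gives
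$$\partial_\theta u_\theta(x)=\mathbb E[\langle\nabla g(x_\theta),\mathbf N\cos\theta-x\sin\theta\rangle]=\tan\theta\,\big(\langle\Sigma,\operatorname{Hess}u_\theta(x)\rangle_{H.S.}-\langle x,\nabla u_\theta(x)\rangle\big).$$
Integrating over $(0,\pi/2)$ yields (3.6).

Now let $\Sigma$ be positive definite, $e$ a unit vector, and $\partial^J$ a partial derivative of order $m\in\{0,1,2\}$. One Gaussian integration by parts in (6.1) gives
$$\partial_e\partial^Jf(x)=\int_0^{\pi/2}\cos^m\theta\;\mathbb E[\partial^Jg(x_\theta)\langle\Sigma^{-1}e,\mathbf N\rangle]\,\mathrm d\theta.$$
The variable $\langle\Sigma^{-1}e,\mathbf N\rangle$ is centered Gaussian with variance at most $\lambda$, so its mean absolute value is at most $\sqrt{2\lambda/\pi}$. The integral of $\cos^m\theta$ equals $\pi/2$, $1$ and $\pi/4$ for $m=0,1,2$. This proves (ii). □

### 6.2. Proof of Lemma 3.4

(i) Convolution with a smooth, compactly supported probability density maps $\mathcal H_j$ into $\mathcal H_j\cap\mathcal S$, for $j=2,3$. If the density is supported in the ball of radius $\varepsilon\le1$, the convolution differs from $g$ by $O(\varepsilon(1+\|x\|))$. So the expectations converge as $\varepsilon\to0$. By regularity of Borel measures, $d_{TV}$ is the supremum over smooth, compactly supported functions with values in $[0,1]$. Subtract $1/2$ from these.

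(ii) Approximate $\mathbf h$ in $L^p(\sigma)$ by functions with finitely many values, ignoring $\sigma$-null sets, and subtract their $\sigma/\beta$-means. This proves density. By (2.2), convergence of kernels in $L^p(\sigma)$ implies convergence of their means in $L^2(\mathbb P)$. Continuity follows because $|g(x)-g(x')|\le c\,(1+\|x\|+\|x'\|)\|x-x'\|$ for a constant $c$. □

### 6.3. Proof of Lemma 3.5

First, $1-\varphi\le\min\{1,3r^2\}\le2r$. If $r<1$, then $\|Q^{-1}\|_{op}\le1/(1-r)$, and so
$$\|\varphi\,\mathrm{Id}-A\|_{op}=\varphi\,\|Q^{-1}(Q-\mathrm{Id})\|_{op}\le(1-r^2)^2(1+r)r\le2r.$$
In the same region,
$$A'[B]=-6(1-r^2)^2\langle Q-\mathrm{Id},B\rangle_{H.S.}\,Q^{-1}-(1-r^2)^3Q^{-1}BQ^{-1},$$
whence
$$\|A'[B]\|_{op}\le(1-r^2)(1+8r+7r^2)\,\|B\|_{H.S.}.$$
The factor on the right is less than $6$, because $r(1-r^2)\le2/5$ and $r^2(1-r^2)\le1/4$. Finally, $\|A\|_{op}\le8(1-r)^2$ and $A'\to0$ as $r\uparrow1$. So the extension of $A$ by zero is of class $C^1$, and the bounds are trivial for $r\ge1$. □
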